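# Hand Probing Has the Optimal Exponent for Two-Class Region Splitting under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukuda, Morimoto, Morishita, and Tokuyama split a node of a decision tree by the connected x-monotone region, or the rectilinear convex region, of an $N\times N$ grid that minimizes entropy. They find the region by probing a convex hull, and they observed about $\log n$ probes for $n$ tuples. We ask how the cost must depend on $n$ after the tuples have been counted into the grid, if any polynomial in $N$ is allowed.

For two classes, Jarník's bound on lattice polygons limits the number of probes to $O(n^{2/3})$. We prove that, unless the Strong Exponential Time Hypothesis (SETH) fails, no algorithm given the table of counts finds an optimal region in $N^{O(1)}n^{2/3-\varepsilon}$ time. For any fixed number $k$ of classes, SETH excludes time $N^{O(1)}n^{2(k-1)/3-\varepsilon}$, which is superlinear in the size of the database when $k\ge3$.

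Without any hypothesis, we show that the hull can have $n^{2(k-1)/3-\varepsilon}$ vertices with $N\le n^\varepsilon$, and that the two-class branch-and-bound search can need $n^{2/3-\varepsilon}$ probes.

## 1 Introduction

### Region Rules

Consider $n$ tuples, each with two numeric attributes and one of $k$ class labels. Dividing each attribute into $N$ equi-depth buckets gives an $N\times N$ grid of pixels. A *region rule* tests whether a tuple falls in a given set of pixels. Fukuda et al. [FMMT96] proposed to grow decision trees from the region rules of least entropy, building on an image segmentation method of Asano et al. [ACKT96]. Region rules were later used for regression trees [MIM97].

Their algorithm represents a region by its vector of class counts. Some optimal region gives a vertex of the convex hull of these vectors, and the vertices are explored by *hand probing*, that is, by maximizing linear functions. For two classes they proved a bound of $O(n)$ probes. They also gave a guided branch-and-bound search that made about $\log n$ probes in experiments, and they expected similar behavior for more classes.

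Once the tuples have been counted, the input is a table of $kN^2$ integers. Why should the remaining work depend on the magnitude of these integers, rather than on their length? For two of the four families in [FMMT96] it need not. There are only $O(N^4)$ rectangles, and the hull for based-monotone regions is a Minkowski sum of $N$ small polytopes. We study the other two families, the admissible regions and the rectilinear convex regions. We know of no earlier worst-case lower bound for them.

### Lattice Polygons and Parametric Paths

A convex lattice polygon in $[0,n]^2$ has $O(n^{2/3})$ vertices [J26], and a lattice polytope in $[0,n]^k$ has $O(n^{k(k-1)/(k+1)})$ vertices [A63]. However, an extremal polygon uses almost every short primitive vector as an edge. It is not clear that a table with far fewer entries can generate such a polygon, or that an algorithm would have to visit its vertices.

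The closest earlier work concerns parametric shortest paths. Carstensen [C83] and Mulmuley and Shah [MS01] constructed graphs of size $L$ whose path weights have a hull with $L^{\Omega(\log L)}$ vertices. Gajjar and Radhakrishnan [GR19] made the graphs planar, with weights of $O(\log^3L)$ bits. In terms of a bound $n$ on the weights, this guarantees $2^{\Omega(\log^{2/3}n)}$ vertices, which is less than any power of $n$.

### Main Results – The exponent of the number of tuples

Fix $k\ge2$ and $\varepsilon>0$. The following hold for admissible regions and for rectilinear convex regions, even when $N\le n^\varepsilon$ and every bucket holds exactly $n/N$ tuples.

1. Under SETH, an optimal region cannot be computed from the table of counts in $N^{O(1)}n^{2(k-1)/3-\varepsilon}$ time. For $k=2$, hand probing attains the exponent $2/3$.
2. For $k\ge3$, the same conditional bound holds when the input is the list of tuples. In particular, SETH excludes time $O(n^{4/3-\varepsilon})$ for three classes.
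3. Unconditionally, the hull can have $n^{2(k-1)/3-\varepsilon}$ vertices. For $k=2$, the guided search can make $n^{2/3-\varepsilon}$ probes.

We build a small planar network whose path weights lie just inside a level surface of the entropy, with one special point for each truth assignment of a formula. Satisfying assignments are pushed just outside.

The main obstacle is integrality. With more than $\sqrt n$ points on a curve of size $n$, each point must be placed at distance much less than 1 from the curve. This requires a lattice basis adapted to the local slope, and the network is far too small to store these bases. In Section 3 we make the best path for a slope compute a continued fraction expansion of that slope. In Section 4 we use the expansion to change the lattice basis, and iterate. Section 5 turns the network into a database.

## 2 Entropy of Region Splittings

### 2.1 Entropy and class counts

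A set of pixels is *admissible* if it is connected and meets every column in an interval. It is *rectilinear convex* if it also meets every row in an interval. Our proofs work whether or not pixels sharing only a corner count as connected.

Let $\iota(R)\in\mathbb Z^k$ be the vector of class counts in a region $R$, and let $\mathbf n$ be that of the whole grid. Put
$$f(X)=\sum_iX_i\ln\frac{X_i}{X_1+\dots+X_k},\qquad F(X)=f(X)+f(\mathbf n-X).$$
The entropy of the splitting by $R$ is $-F(\iota(R))/n$, so we wish to maximize $F$ over the set $P$ of all points $\iota(R)$ for the family at hand. The function $f$ is convex and homogeneous of degree one. At a positive vector $X$, its Hessian $\mathrm{diag}(1/X_i)-\mathbf 1\mathbf 1^T/\sum_iX_i$ has kernel spanned by $X$.

### 2.2 An upper bound for hand probing

Let $k=2$. The edge vectors of $conv(P)$ are distinct integer vectors, so $v$ of them have total length $\Omega(v^{3/2})$. The perimeter is at most $4n$, and hence $v=O(n^{2/3})$. This is Jarník's argument.

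Hand probing makes $O(1)$ probes per vertex. A probe takes $O(N^2)$ time for admissible regions and $O(N^3)$ time for rectilinear convex regions [FMMT96]. With unit-cost evaluation of the entropy, the total times are $O(N^2n^{2/3})$ and $O(N^3n^{2/3})$.

### 2.3 Conventions for the lower bound

Put $d=k-1$, and fix an integer $S\ge5$. The parameter $m$ tends to infinity, and
$$D=16^m,\qquad B=D^m,\qquad \Delta=B^m=D^M,\qquad M=m^2.$$
We write $X\lesssim Y$ for $X\le B^{O(1)}Y$. Note that $B^{O(1)}=\Delta^{o(1)}$. Implicit constants may depend on $k$ and $S$, except that the constant in an exponent $O(S)$ does not depend on $S$. The norm $|\cdot|$ is the maximum norm, and $\mathbf e_s$ is a unit vector.

A function is *simple* if each output bit has an AND/OR formula of depth $(\log m)^{O(1)}$ over input bits, their negations, and constants, constructible in time $2^{(\log m)^{O(1)}}$. By standard parallel arithmetic (see [BCH86]), iterated sums, products, quotients, rounding, and comparison of $m^{O(1)}$-bit numbers are simple. So are products of $m$ matrices of fixed order, and compositions of a bounded number of simple functions.

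A *network* is an acyclic digraph drawn in the plane without crossings, with a source and a sink on the outer face. Each edge has a *weight* $(x,y)\in\mathbb Z^d\times\mathbb Z$. A *path* runs from the source to the sink, and its weight is the sum of its edge weights. Parts that lie on no path are always deleted. The *size* is the number of edges. Networks can be joined in series or in parallel, and substituted for edges.

Every network has a planar drawing in which all edges run from left to right, and it can be found in polynomial time [DT88]. Subdivide each edge once, and then cut the edges by vertical lines through all vertices. One piece of each edge keeps its weight, and the others get weight zero. After padding at the sink, a network of size at most $L/2$ becomes *$L$-layered*. This means that it has layers $0,\dots,L$ of at most $L$ vertices each, with distinct non-crossing edges between consecutive layers.

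## 3 Reading a Slope with a Planar Network

### 3.1 The slopes to be read

Let $\mathcal C$ be the set of numbers $\sum_{i=1}^Mt_iD^{-i}$ with integer digits $0\le t_i<D/8$, where $t_i=0$ for $i\equiv1,2\pmod m$. Then $|\mathcal C|\ge\Delta/B^3$.

For each reduced fraction $p/q\in(0,1)$ with $\sqrt B/2<q\le\sqrt B$, take $p',q'$ with $p'q-pq'=1$ and $1\le q'\le q$. The map
$$\sigma(\zeta)=\frac{p+p'\zeta}{q+q'\zeta}$$
sends $[0,1]$ into itself, with derivative between $1/(4B)$ and $4/B$. There are $\Omega(B)$ such fractions, at least $1/B$ apart. Keeping every eighth one gives a set $\Sigma$ of $\Omega(B)$ maps whose images are at least $4/B$ apart.

Call a number *regular* if it lies in $\sigma_1\circ\dots\circ\sigma_{m-1}([0,1])$ for some $\sigma_1,\dots,\sigma_{m-1}\in\Sigma$. These maps are then unique. Each such interval has length at least $(4B)^{1-m}\ge2/\Delta$, so at least $2^{-O(m)}\Delta$ multiples of $1/\Delta$ are regular. By averaging, there is a multiple $\omega_1\in[-1,1]$ of $1/\Delta$ such that $\omega_1+\mathcal C$ contains at least $2^{-O(m)}|\mathcal C|$ regular numbers. We find it by exhaustive search, and set $\omega_2=\dots=\omega_d=0$.

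A *symbol* is a vector $\beta\in[0,1]^d$ with $\beta_1$ regular and
$$\beta_s=\omega_s+\sum_it_{s,i}D^{-i}\in\omega_s+\mathcal C\qquad(s=1,\dots,d).$$
The set $\Gamma$ of symbols satisfies $\Delta^d\lesssim|\Gamma|\le\Delta^d$. The *record* of $\beta$ lists in binary the digits $t_{s,i}$ and the coefficients of $\sigma_1,\dots,\sigma_{m-1}$. A *literal* is a bit of the record or its negation. A simple function of a symbol always means a simple function of its record.

A *situation* is a pair $(\beta,\xi)$ with $\beta\in\Gamma$ and $|\xi-\beta|\le1/(D\Delta)$. In this situation, the *value* of a weight $w=(x,y)$ is $\langle w\rangle=\xi\cdot x+y$.

### 3.2 Lanes and testers

A *lane network* is a weighted acyclic digraph drawn without crossings in a rectangle, with entrances on the left side and exits on the right side. Both are numbered upward from 0 and are called lanes.

A *rule* prescribes an exit $\pi(z)$ and a weight $w(z)$ for each entrance $z$. They may depend on $\beta$ but not on $\xi$. A path from $z$ with this exit and this weight is *honest*. The lane network *implements the rule with margin $\eta$* if, in every situation and for every $z$, an honest path exists and every other path from $z$ to an exit has value at most $\langle w(z)\rangle-\eta$. A layer that offers no choices has infinite margin.

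**Lemma 3.1** *Concatenate lane networks $G_1,\dots,G_T$ with margins $\eta_1,\dots,\eta_T$. Let $V_i(z)$ be the value of the honest continuation through $G_{i+1},\dots,G_T$ from lane $z$. If always $|V_i(z)-V_i(z')|\le\eta_i-\eta$, then the composed rule is implemented with margin $\eta$.*

**Proof:** Let a path use lanes $z_0,\dots,z_T$ and have value $v_i$ in $G_i$. Its value minus $V_0(z_0)$ is $\sum_i(v_i+V_i(z_i)-V_{i-1}(z_{i-1}))$. The $i$-th term is zero if the path is honest in $G_i$, and at most $-\eta$ otherwise. ▮

A *tester* for $\phi:\Gamma\to\{0,1\}$ is a family of lane networks, one for each $W$, with $W$ entrances and $2W$ exits. It implements the rule $z\mapsto2z+\phi(\beta)$ with a weight $Z(\beta)$ that is independent of $z$ and $W$. We call $Z$ its *offset*. Constants have testers with zero offset and infinite margin.

**Lemma 3.2** *(a) Testers for $\phi$ and $\phi'$ with margin $\eta$ give testers for $\phi\wedge\phi'$ and $\phi\vee\phi'$ with margin $\eta$. The offsets add.*

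*(b) Let $v(\beta)=v_0+\sum_l\phi_l(\beta)(0,c_l)$, where $v_0$ and the $c_l$ are integral constants and $\phi_l$ has a tester with margin $\eta_l$ and offset $Z_l$. Let $\chi$ be an integer function on lanes with $|\chi|\le A$. If*
$$\eta_l\ge\eta+2A\sum_{l'\ge l}|c_{l'}|\quad\text{for all }l,$$
*then the rule $z\mapsto z$ with weight $\chi(z)v+\sum_lZ_l$ can be implemented with margin $\eta$.*

**Proof:** (a) Run both testers. Then send lane $4z+2b+b'$ to $2z+(b\wedge b')$ or to $2z+(b\vee b')$. Both maps are nondecreasing, so they can be drawn without crossings.

(b) First add $\chi(z)v_0$ on each lane $z$. Then, for $l=1,2,\dots$, run the tester for $\phi_l$ and send lane $2z+b$ to $z$ with weight $b\chi(z)(0,c_l)$. After the $l$-th tester, the values of honest continuations differ by at most $2A\sum_{l'\ge l}|c_{l'}|$.

In both cases Lemma 3.1 gives the margin. ▮

We call the network in (b) an *adder*. The next lemma is the usual planar realization of a Monge matrix. It plays the role of the linking gadget of [GR19].

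**Lemma 3.3** *Let $\kappa$ be an integer $H_1\times H_2$ matrix with*
$$\kappa(u,u'+1)+\kappa(u+1,u')-\kappa(u,u')-\kappa(u+1,u'+1)\ge K>0.$$
*There is a lane network of size $O(H_1H_2)$ in which one path from $u$ to $u'$ has cost $\kappa(u,u')$ and all others cost at least $K$ more. Here cost $c$ means weight $(0,-c)$.*

**Proof:** Take a grid with edges directed rightward and downward. Entrance $u$ leads to the left end of row $u$ at cost $\kappa(u,0)$, and the bottom of column $u'$ leads to exit $u'$. The step from column $u'$ to $u'+1$ in row $u$ costs $\kappa(u,u'+1)-\kappa(u,u')$, and all other edges are free. The path along row $u$ and down column $u'$ costs $\kappa(u,u')$. Each rightward step taken in a lower row costs at least $K$ more. ▮

### 3.3 Table lookup

We now test an arbitrary function of a number $t<H$ without multiplying the number of lanes by $H$. The number $t$ is added to the lane index and later subtracted. This shifting device is the core of [C83, MS01, GR19], and it is akin to the reuse of registers in [BC92, CM24].

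**Lemma 3.4** *Let $K$ and $H$ be positive integers with $H$ even. Let $v$ be as in Lemma 3.2(b), with*
$$\eta_l\ge25KH^2+8H\sum_{l'\ge l}|c_{l'}|.\tag{1}$$
*Suppose that $t(\beta)\in\{0,\dots,H-1\}$ satisfies $|\langle v\rangle/(4K)-t|\le1/4$ in every situation. Then for any $\psi:\mathbb Z\to\{0,1\}$, the function $\psi(t(\beta))$ has a tester with margin $K$ and offset $3\sum_lZ_l+2tv-(0,4Kt^2)$.*

*The tester uses three copies of each given tester, with at most $4W+2H$ entrances each. The number of further edges is polynomial in $W$, $H$, and the number of terms of $v$. Their weights are $O(KH^2+H|v_0|+H\sum_l|c_l|)$.*

**Proof:** Join lane $z$ to both $2z$ and $2z+1$. Pad with unused lanes, and divide the lanes into consecutive groups of $H$. Let $u$ denote the position within a group, so that the parity of $u$ is the guessed answer. Then perform five steps.

1. Add $-uv$.
2. Within each group, move to a position $u'\in[0,2H)$ at cost $2K(u'-u)^2$, plus $K$ if $\psi(u'-u)\not\equiv u\pmod2$.
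3. Add $2u'v$.
4. Within each group, move to a position $u''\in[0,H)$ at cost $2K(u'-u'')^2$.
5. Add $-u''v$, and delete the unused exits.

Steps 2 and 4 use Lemma 3.3. The quadratic cost contributes $4K$ to its condition, and the parity term changes this by at most $2K$. The other steps are adders with $A=4H$, and by (1) they have margin $25KH^2$.

Put $\tau=\langle v\rangle/(4K)$, and leave the constant $3\sum_l\langle Z_l\rangle$ out of all values. A path that is honest in the three adders has value
$$4K\tau^2-2K(u'-u-\tau)^2-2K(u'-u''-\tau)^2,$$
less at least $K$ if it pays the parity term or takes a detour in step 2 or 4. The best choice is $u'-u=u'-u''=t$, and any other choice loses at least $2K(9/16-1/16)=K$. The best path therefore has $u''=u\equiv\psi(t)\pmod 2$. It has the stated weight, and its value is $4Kt(2\tau-t)\ge0$.

If a path is not honest in some adder, its value is at most $(H+4H+H)\cdot4KH-25KH^2\le-K$. ▮

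### 3.4 Testers for the record

**Lemma 3.5** *Every literal has a tester with margin at least 1. For the bits of a digit $t_{s,i}$, the margin is at least $K_i=D^{2(M-i)+m}$. For $W\le B$, these testers have size $\lesssim1$ and weights $\lesssim\Delta^2$. Their offsets are simple.*

**Proof:** We first treat the digits, by induction on $i$. Digits that are forced to vanish are constants. For any other $i$, let $i_0$ be the largest multiple of $m$ below $i$. Apply Lemma 3.4 with $K=K_i$, $H=D^{i-i_0-2}$, and
$$t=\sum_{i_0<i'\le i}t_{s,i'}D^{i-i'},\qquad v=4K_iD^i\Big(\mathbf e_s,\,-\omega_s-\sum_{i'\le i_0}t_{s,i'}D^{-i'}\Big).$$
Here the $\phi_l$ are the bits of the digits with $i'\le i_0$, most significant first. We have $t<H$ because digits $i_0+1$ and $i_0+2$ vanish. Also,
$$|\langle v\rangle/(4K_i)-t|\le\frac{D/8}{D-1}+\frac1D\le\frac14.$$
For a bit of digit $i'$, the sum in (1) is at most $4K_iD^{i-i'+1}$. The right side of (1) is thus at most $K_{i'}(25D^{-4}+32D^{-1})\le K_{i'}$. Each literal of $t_{s,i}$ is a function of $t$, so it has the required tester.

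Next we show by induction on $j\le m-1$ that the literals of $\sigma_j$ have testers with margin $K'_j=(B^2D)^{m-1-j}$. Let $\bar\sigma=\sigma_1\circ\dots\circ\sigma_{j-1}$, so that $\zeta=\bar\sigma^{-1}(\beta_1)$ lies in the image of $\sigma_j$.

Drop the digits of $\beta_1$ after position $jm$. This changes it by less than $B^{-j}D^{-2}$. Move the result to the nearest point of $\bar\sigma([0,1])$, and apply $\bar\sigma^{-1}$ to obtain $\tilde\zeta$. Then
$$|\tilde\zeta-\zeta|\le(4B)^{j-1}B^{-j}D^{-2}<1/B.$$
The integer $t=\lfloor B\tilde\zeta\rfloor$ satisfies $|t/B-\zeta|<2/B$. Since the images of the maps in $\Sigma$ are $4/B$ apart, $t$ determines $\sigma_j$.

The bits of $t$ are simple functions of the first $jm$ digits and of $\sigma_1,\dots,\sigma_{j-1}$. By Lemma 3.2(a), they have testers with margin $\min(K_{jm},K'_{j-1})=B^2DK'_j$. Apply Lemma 3.4 with $K=K'_j$, $H=2B$, and $v=(0,4Kt)$. The right side of (1) is at most $228B^2K'_j$, so (1) holds.

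The recursion has depth at most $2m$. Each level multiplies both the number of copies and the quantity $W+B$ by at most $2^{(\log m)^{O(1)}}$. Since $2^{m(\log m)^{O(1)}}\le B$, the size is $\lesssim1$. The bound on the weights follows from Lemma 3.4. Each offset is a fixed integer combination of the $O(m^2)$ vectors $2tv-(0,4Kt^2)$ used above, and each of these is simple. ▮

## 4 Following a Convex Surface with Lattice Points

### 4.1 One change of basis

Put $\delta=1/(B\Delta)$ and $\ell=B^3\sqrt\Delta$. Let $A_\beta$ be the linear map $(x,y)\mapsto(x,\delta y-\beta\cdot x)$. The columns of $\ell A_\beta$ are almost orthogonal to $(\beta,1)$, and we need an integer matrix with the same shape.

**Lemma 4.1** *There is an integer matrix $U_\beta$, a simple function of $\beta$, such that all entries of $(\ell A_\beta)^{-1}U_\beta-I$ have absolute value at most $1/B$.*

**Proof:** By multiplying coefficient matrices, write $\sigma_1\circ\dots\circ\sigma_{m-1}(\zeta)=(p+p'\zeta)/(q+q'\zeta)$ with nonnegative integers satisfying $p'q-pq'=1$. The derivative is $(q+q'\zeta)^{-2}$, so the bounds on derivatives give $q\ge\sqrt\Delta/B$ and $q+q'\le\sqrt\Delta$. Since $\beta_1$ is in the image of $[0,1]$, both $|q\beta_1-p|$ and $|q'\beta_1-p'|$ are at most $1/q$. Hence the vectors $b_1=(q\mathbf e_1,-p)$ and $b_2=(q'\mathbf e_1,-p')$ satisfy
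$$|A_\beta^{-1}b_i|\le B^2\sqrt\Delta=\ell/B.$$
Each column of $\ell A_\beta$ is an integer vector $(x,0)$ plus a vector $(0,y)$. Express $(0,y)$ as a rational combination of $b_1$ and $b_2$, and round both coefficients to the nearest integer. ▮

It follows that $\|U_\beta\|$ and $\|U_\beta^{-1}\|$ are $\lesssim\sqrt\Delta$. For $\xi\in\Xi=[-2,2]^d$, define $\Psi_\beta(\xi)$ by requiring the row vector $(\Psi_\beta(\xi),1)U_\beta$ to be a multiple of $(\xi,1)$. Since $(\beta+\delta\xi,1)A_\beta=\delta(\xi,1)$, Lemma 4.1 gives
$$(\Psi_\beta(\xi),1)\,U_\beta=\Theta(\ell\delta)\,(\xi,1),\qquad|\Psi_\beta(\xi)-\beta|\le3\delta.\tag{2}$$
Moreover, $\Psi_\beta$ maps $\Xi$ into itself and multiplies distances by $\Theta(\delta)$. Note that $\ell\delta=B^2/\sqrt\Delta$.

The next lemma gives a single small network that acts as an edge of weight $U_\beta c$ for every $\beta$. The edge may carry a *guard*, which is a literal that must be true.

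**Lemma 4.2** *Let $\mu$ and $\Lambda$ be integers with $\Delta\le\mu\le\Delta^{O(1)}$ and $B^3\mu/\sqrt\Delta\le\Lambda\lesssim\mu/\sqrt\Delta$. There is a simple function $Z(\beta)$ with the following property. For every $c\in\mathbb Z^k$ with $|c|\le\mu$, with or without a guard, there is a network of size $\lesssim1$ and weights $\lesssim\mu\Delta^{3/2}$ such that, in every situation:*

- *unless the guard is false, some path has weight $Z+U_\beta c$;*
- *every path of another weight, and every path at all if the guard is false, has value at most $\langle Z+U_\beta c\rangle-\Lambda$.*

**Proof:** Multiply all weights in the testers of Lemma 3.5 by $2\Lambda$. Write $U_\beta c=(x,y)$. By Lemma 4.1, $|x|=O(\Lambda\Delta)$ and $|\beta\cdot x+y|=O(\Lambda/B)$.

Expand $x=\sum_{s,\gamma}\phi_{s,\gamma}\gamma\mathbf e_s$ in signed binary. Here $\gamma$ ranges over the numbers $\pm2^j$ of magnitude $O(\Lambda\Delta)$, and the $\phi_{s,\gamma}$ are simple Boolean functions of $\beta$ and $c$. Write $\beta_s=\omega_s+\sum_lb_l2^{-l}$, where the $b_l$ are bits of the record, and put
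$$v_{s,\gamma}=\Big(\gamma\mathbf e_s,\,-\lfloor\gamma\omega_s\rfloor-\sum_{l:\,2^l\le|\gamma|}b_l\gamma2^{-l}\Big).$$
Then $|\langle v_{s,\gamma}\rangle|<2$ when $\xi=\beta$, and $|\langle v_{s,\gamma}\rangle|\le2+|\gamma|/(D\Delta)\le\Lambda$ in every situation. By the first bound,
$$U_\beta c-\sum\phi_{s,\gamma}v_{s,\gamma}=(0,y'),\qquad|y'|\le O(\Lambda/B)+m^{O(1)}\le\Lambda.$$
Expand $y'$ in signed binary as well. Now $U_\beta c$ is a sum of terms $\phi v$, where $\phi$ is simple, $|\langle v\rangle|\le\Lambda$, and $v$ is a constant or some $v_{s,\gamma}$.

For each term, run the one-entrance tester for $\phi$, which has margin $2\Lambda$. Then run the adder for $v$ with $\chi(z)=z$, and merge the two lanes. The adder has margin $\Lambda$, because a bit of digit $i$ satisfies $2\Lambda K_i\ge\Lambda+2|\gamma|D^{1-i}$. By Lemma 3.1, the whole piece has margin $\Lambda$. Join the pieces in series.

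Finally, append a one-entrance tester for every bit of the record, and merge its two exits. For the bit in the guard, first delete the exit that contradicts the guard.

The bits of $c$ enter only as constant leaves of fixed formulas. Hence the total offset $Z$ depends neither on $c$ nor on the guard. ▮

### 4.2 Repeated changes of basis

Put $J=S^2$ and $\nu=\Delta^{3J/2+S}$. Divide the positions $1,\dots,J$ into $S$ consecutive *stages* of length $S$. The first four positions of each stage are *idle*. Fix a symbol $\beta^*$. A *word* is a sequence $a\in\Gamma^J$ with $\beta^*$ in all idle positions. For a word $a$, define
$$E_i=U_{a_1}\cdots U_{a_i},\qquad\xi_i=\Psi_{a_i}\circ\dots\circ\Psi_{a_J}(0),\qquad\xi(a)=\xi_1,\qquad\theta(a)=(\xi(a),1),$$
with $E_0=I$. By (2), each $(a_i,\xi_i)$ is a situation, and
$$\theta(a)E_{i-1}=\Theta((\ell\delta)^{i-1})\,(\xi_i,1).\tag{3}$$

**Lemma 4.3** *Let $r\le J$. Let $c(a)\in\mathbb Z^k$ be a simple function of $a_1,\dots,a_r$ with $|c(a)|\le\nu\Delta^{-3r/2-3}$. There is a network of size $\lesssim1$ and weights $\lesssim\nu\Delta^{-3}$ such that, for every word $a$, some path has weight*
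$$w=E_rc(a)+\sum_{i\le r}E_{i-1}Y_{r,i}(a_i),$$
*and every path has a weight $w+e$ with*
$$\theta(a)e\le-\sqrt\Delta\,|e|^2/\nu.\tag{4}$$
*The functions $Y_{r,i}$ are simple and do not depend on $c$. They vanish at idle positions, and $|Y_{r,i}|\lesssim\nu\Delta^{-3(i-1)/2-3}$.*

**Proof:** We build networks $G_r,\dots,G_0$. An edge of $G_i$ may be guarded by a literal of one of $a_1,\dots,a_i$, and a path is *legal* if all its guards are true. Literals of idle positions are replaced by their values. Each $G_i$ is made $T_i$-layered and has weights at most $\mu_i$. These bounds are fixed in advance, independently of $c$, and satisfy
$$T_i\lesssim1,\qquad\nu\Delta^{-3i/2-3}\le\mu_i\lesssim\nu\Delta^{-3i/2-3}.$$

A formula becomes a guarded network of weight zero if AND is read as series and OR as parallel. This network has a legal path exactly when the formula is true. For each term $\phi\gamma\mathbf e_s$ in the signed binary expansion of $c$, take the network of $\phi$ followed by an edge of weight $\gamma\mathbf e_s$, in parallel with the network of $\neg\phi$. Join these in series to get $G_r$, of size at most $B$ before layering. It has a legal path, and all its legal paths have weight $w_r=c(a)$.

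If $i$ is idle, obtain $G_{i-1}$ by multiplying all weights by $U_{\beta^*}$. Otherwise replace every edge by the network of Lemma 4.2, with $\mu=\mu_i$ and $\Lambda=\lceil T_iB^3\mu_i/\sqrt\Delta\rceil$, and put $Y_{r,i}=T_iZ$. A guard on $a_i$ is handed to that network. A guard on an earlier symbol is kept on an extra edge of weight zero. In both cases put $w_{i-1}=U_{a_i}w_i+Y_{r,i}(a_i)$, which is the weight of a legal path.

We claim that every legal path of $G_i$ has a weight $w_i+e$ such that $E_ie$ satisfies (4). This holds for $i=r$, and idle steps preserve it. For a non-idle step, take a legal path of $G_{i-1}$, with weight $w_{i-1}+e$.

Suppose that every substituted network on the path has no false guard and is crossed with its intended weight. Then $e=U_{a_i}e'$, where $w_i+e'$ is the weight of a legal path of $G_i$, and the claim is inherited.

Otherwise, compute values in the situation $(a_i,\xi_i)$. For every path weight $w'$ of $G_i$, (2) gives $|\langle U_{a_i}w'\rangle|=O(T_i\ell\delta\mu_i)\le\Lambda/4$. By Lemma 4.2, $\langle e\rangle\le-\Lambda/2$, and so (3) gives
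$$-\theta(a)E_{i-1}e\ge\mu_i\Delta^{-i/2}.$$
On the other hand, $|e|\lesssim\mu_i\Delta^{3/2}$, so $|E_{i-1}e|\lesssim\mu_i\Delta^{i/2+1}$. Therefore
$$\frac{|E_{i-1}e|^2}{-\theta(a)E_{i-1}e}\lesssim\mu_i\Delta^{3i/2+2}\lesssim\frac\nu\Delta,$$
which implies (4). The network $G_0$ has no guards and is the one required. ▮

### 4.3 Placing the points

Let $g$ be a smooth function on a ball about $0\in\mathbb R^d$ whose radius tends to infinity with $m$. Suppose that $g(0)=0$, that $\nabla g(0)=0$, and that the eigenvalues of its Hessian lie between two positive constants. Define the *height* of a point by
$$\mathrm{ht}(x,y)=y+\nu g(x/\nu).$$
For $\xi\in\Xi$, let $\mathbf p(\xi)$ be the point of height zero where the gradient of the height is $(\xi,1)$. We call $g$ *tractable* if, in addition, a simple function computes an approximation $\tilde{\mathbf p}(\xi)$ with error at most $1/\nu$ from a rational $\xi$ of $O(\log\Delta)$ bits.

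Put $h=\nu\delta^{2J}$. Then $\Delta^{S-J/2}\lesssim h\le\Delta^{S-J/2}$, and $h\ge1/\nu$.

**Theorem 4.1** *Let $g$ be tractable, and let $\Phi$ be a simple predicate on words. There is a network of size $\lesssim\Delta^{dS}$, whose edges and paths have weights $O(\nu)$, with the following properties.*

1. *For every word $a$, some path has a weight $w$ for which $\mathrm{ht}(w)$ and $\theta(a)(w-\mathbf p(\xi(a)))$ are both $\pm h+o(h)$. The sign is $+$ exactly when $\Phi(a)$ holds.*
2. *If $\Phi$ is false on all words, every path has height at most $-h+o(h)$.*

**Proof:** Let $Y_i$ be the sum of the $Y_{r,i}$ over all $r\in\{S,2S,\dots,J-S\}$ with $r\ge i$. Let $a^{(j)}$ be the word $a$ with all symbols after stage $j$ replaced by $\beta^*$. Define targets
$$\mathbf t_j=\tilde{\mathbf p}(\xi(a^{(j)}))-\sum_{i\le jS}E_{i-1}Y_i(a_i)\qquad(j=1,\dots,S),$$
and add $(0,\pm h)$ to $\mathbf t_S$ according to $\Phi(a)$. Start from $\mathbf q_0=0$. For $r=(j-1)S$, let $c_j$ be a nearest integer vector to $E_r^{-1}(\mathbf t_j-\mathbf q_{j-1})$, and put $\mathbf q_j=\mathbf q_{j-1}+E_rc_j$. Then $c_j$ is a simple function of the first $j$ stages, and $|c_1|=O(\nu)$.

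We check that $|c_j|\le\mu=\nu\Delta^{-3r/2-3}$ for $j\ge2$. The vector $\mathbf t_j-\mathbf q_{j-1}$ has four parts, and $E_r^{-1}$ maps each of them to a vector of norm $o(\mu)$.

- The old rounding error $\mathbf t_{j-1}-\mathbf q_{j-1}$ lies in $E_{r-S}[-\frac12,\frac12]^k$. It contributes $\lesssim\Delta^{S/2}$, whereas $\mu\ge\Delta^{5S/2-3}$.
- A new offset $E_{i-1}Y_i$ contributes $\lesssim\mu\Delta^{-(i-1-r)}$. It vanishes unless $i-1-r\ge4$.
- The errors of $\tilde{\mathbf p}$ and the vector $(0,\pm h)$ contribute $\lesssim\Delta^{r/2}h\le\mu\Delta^{3-2S}$.
- The last part is $w'=\mathbf p(\xi(a^{(j)}))-\mathbf p(\xi(a^{(j-1)}))$, which we now bound.

Because of the idle positions, the two slopes in $w'$ differ by $O(\delta^{r+4})$. Both lie in $\Xi_r=\Psi_{a_1}\circ\dots\circ\Psi_{a_r}(\Xi)$, which has diameter $O(\delta^r)$. The derivative of $\mathbf p$ at $\xi$ has norm $O(\nu)$ and is annihilated by $(\xi,1)$. Hence $|(\xi'',1)w'|=O(\nu\delta^{2r+4})$ for all $\xi''\in\Xi_r$. By (2), for each $\xi'\in\Xi$ we have $(\xi',1)E_r^{-1}=\Theta((\ell\delta)^{-r})(\xi'',1)$ with some $\xi''\in\Xi_r$. Taking $\xi'=0,\mathbf e_1,\dots,\mathbf e_d$ gives
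$$|E_r^{-1}w'|=O(\nu(\delta/\ell)^r\delta^4)=O(\mu/\Delta).$$

The network consists of $S$ sections in series. Section $j$ has one parallel branch for each choice of the symbols of stage $j$. For $j=1$, the branch is an edge of weight $c_1$. For $j\ge2$, it is the network of Lemma 4.3 for $c_j$, with $r=(j-1)S$ and the symbols of stage $j$ fixed to that choice.

The branches taken by any path spell a word $a$, and we apply Lemma 4.3 to this word. The offsets cancel those subtracted in $\mathbf t_S$, so the weight of the path is
$$\mathbf p(\xi(a))+(0,\pm h)+e_1+e_2+\dots+e_S.$$
Here $e_2,\dots,e_S$ satisfy (4), and they all vanish for some path spelling $a$. The term $e_1$ is $\mathbf q_S-\mathbf t_S$ plus the error of $\tilde{\mathbf p}$. By (3) and the bound on $\|U_\beta\|$,
$$|\theta(a)e_1|\lesssim\Delta^{(S-J)/2},\qquad|e_1|^2/\nu\lesssim\Delta^{-2S-J/2},$$
and both quantities are $o(h)$. For $e=O(\nu)$, Taylor's theorem gives
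$$\theta(a)e\le\mathrm{ht}(\mathbf p(\xi(a))+e)\le\theta(a)e+O(|e|^2/\nu).$$
By (4), the linear terms of $e_2,\dots,e_S$ outweigh their quadratic terms. Thus every path spelling $a$ has height at most $\pm h+o(h)$, and the path with $e_2=\dots=e_S=0$ has property 1. ▮

## 5 Lower Bounds for Optimal Splittings

### 5.1 Drawing a network in the grid

A *staircase* is a sequence of pixels in which each step goes up or to the right.

**Lemma 5.1** *Let an $L$-layered network be given, with $L\ge4$, and put $N_0=40L^3+1$. In an $N_0\times N_0$ square, we can choose a set of open pixels, and mark one open pixel for each edge, so that the following hold.*

1. *For every path, some open staircase from the lower left corner to the upper right corner contains exactly the marks of its edges.*
2. *Every admissible set of open pixels that meets all columns contains exactly the marks of the edges of some path.*

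**Proof:** Number the vertices of each layer upward from 0. Place vertex $j$ of layer $i$ at $20L\cdot(i,\,j+2Li)$. Each edge becomes the graph of a linear function $y(\cdot)$ with integer slope between 5 and $3L$.

For an edge leaving layer $i$, open rows $y(c),\dots,y(c+1)$ in every column $c$ with $20Li\le c<20L(i+1)$. In the *middle column* $c=20Li+10L$, mark row $y(c)+2$. Also open the top row from the sink to the right corner. Each path now traces a staircase.

Two edges with different endpoints in layer $i$ are at vertical distance at least $10L-2$ throughout the columns within $10L+2$ of that layer. Since slopes are at most $3L$, their pixels do not touch there. Thus different edges do not touch in or next to a middle column, which proves the first assertion. Also, between consecutive middle columns, a connected set of open pixels stays on the edges incident with one vertex.

The part of an admissible set in any range of columns is connected. Hence the set in the second assertion selects one edge in each middle column, and these edges form a path. In a middle column $c$, it must join a pixel of row at most $y(c)$ on the left to a pixel of row at least $y(c+1)$ on the right. It therefore contains the mark. ▮

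### 5.2 The database

**Lemma 5.2** *From a simple predicate $\Phi$ on words, we can compute in time $\Delta^{O(S)}$ a table of counts and a vector $X^0$, with*
$$N\le\Delta^{O(S)},\qquad\nu\le n\le\Delta^{3S^2/2+O(S)}.$$
*Every row and every column holds $n/N$ tuples. If $\Phi$ holds for some word, then some rectilinear convex region has $F\ge F(X^0)+h/2$. Otherwise every admissible region has $F\le F(X^0)-h/2$.*

**Proof:** Put $L=\Delta^{dS+1}$, $N_0=40L^3+1$, $N=5N_0$, $\lambda=B^3N^5$, and $V_2=\lambda^2\nu$.

*The background.* Divide the grid into $5\times5$ square blocks, numbered from the lower left. The *good* pixels are those of blocks $(2,2)$ and $(4,4)$, and two more: the pixel just left of the lower left corner of the central block, and the pixel just right of its upper right corner. The other pixels outside the central block are *bad*. The good pixels together with any corner-to-corner staircase of the central block form a rectilinear convex region.

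Give each good pixel the counts $3V_2(\mathbf 1+\mathbf e_k)$ and each bad pixel the counts $3V_2(\mathbf 1+\mathbf e_1)$. In the middle row and middle column of blocks, use the factor 4 instead of 3. Leave the central block empty. Every row and column then holds $16(k+1)N_0V_2$ tuples. With $\rho=80(k+1)$ and $\ell_0=N_0\lambda$, we have $n=\rho\ell_0^2\nu$. Let $X^0$ be the total count vector of the good pixels.

*The level surface.* We have $\nabla F(X^0)=(\mathbf e_k-\mathbf e_1)\ln2$. Since $X^0$ and $\mathbf n-X^0$ are not parallel, the Hessian of $F$ at $X^0$ is positive definite. After scaling by $n$, these data depend only on $k$ and on the share $\alpha$ of tuples in good pixels, which tends to $6/80$.

By the implicit function theorem, the level surface through $X^0$ is locally given by
$$X^0+n\,(u,\;u_1-g_0(u)),\qquad u\in\mathbb R^d.$$
Here $g_0$ is analytic near 0, uniformly in $m$. It satisfies $g_0(0)=0$ and $\nabla g_0(0)=0$, and its Hessian is positive definite. Put
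$$g(u)=\rho\ell_0^2\,g_0(u/(\rho\ell_0)),\qquad\widehat{(x,y)}=(\ell_0x,\;\ell_0x_1+y).$$
For $w=O(\nu)$, the mean value theorem in the last coordinate gives
$$F(X^0+\hat w)-F(X^0)=(\ln2+o(1))\,\mathrm{ht}(w).\tag{5}$$

The function $g$ is tractable. Its Hessian is that of $g_0$ divided by $\rho$. With $u_0=(\nabla g_0)^{-1}(\xi/\ell_0)$, we have $\mathbf p(\xi)=(\rho\ell_0\nu u_0,\,-ng_0(u_0))$. Since $\ell_0\ge\Delta$ and $n\le\Delta^{O(1)}$, a Taylor polynomial of constant degree in $\xi/\ell_0$ approximates $\mathbf p(\xi)$ within $1/(2\nu)$. Its coefficients are rational functions of $\alpha$ and $\ln2$, which we precompute to $O(\log\Delta)$ bits.

*The central block.* Take the network of Theorem 4.1 for $g$ and $\Phi$, make it $L$-layered, and draw it in the central block by Lemma 5.1. Choose an integer $V_0=\Theta(\ell_0\nu)$ that bounds $|\hat w|$ for all edge weights $w$, and put $V_1=BN^2V_0$. Make the following changes.

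- Add $\hat w+V_0\mathbf 1$ to the mark of each edge of weight $w$.
- Add $V_1\mathbf e_1$ to each central pixel that is not open.
- Add $-LV_0\mathbf 1$ to one good pixel.

Whenever a vector is added to a pixel, subtract it from the first pixel of its row and from the first pixel of its column, and add it to the lower left pixel of the grid. These three pixels are bad. Row sums, column sums, and $\mathbf n$ are unchanged. The changes have total norm $O(N^2V_1)=O(V_2/B^2)$, so all counts are nonnegative.

*Regions that differ from the good set outside the central block.* Let $R$ be such an admissible region. Before the changes, its count vector is $(1-s)X^0+t(\mathbf n-X^0)$ with $s,t\in[0,1]$ and $s+t\ge V_2/n$. A column through a good block has bad pixels at both ends, so $R$ cannot contain all bad pixels and no good ones. Hence $2-s-t\ge V_2/n$ as well.

The function $F$ equals $F(X^0)$ at $(s,t)=(0,0)$ and $(1,1)$. On the line $s+t=1$ it equals $f(\mathbf n)=F(X^0)-\Omega(n)$. By convexity, $F\le F(X^0)-\Omega(V_2)$ for $R$. Moving one tuple changes $F$ by $O(\log n)$, so the changes above affect this bound by $o(V_2)$.

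*Regions that agree with the good set outside the central block.* Write $\iota(R)=X^0+z$. If $R$ contains a central pixel that is not open, then $z_k-z_1\le-V_1/2$ and $|z|=O(N^2V_1)$. Thus $|z|^2/n=o(V_1)$, and Taylor's theorem gives $F\le F(X^0)-V_1/4$.

Otherwise the central part of $R$ is as in Lemma 5.1(2), and $z=\hat w$ for a path weight $w$. Conversely, every path weight arises in this way from a rectilinear convex region. Since $h=o(V_1)$ and $V_1\le V_2$, the lemma follows from (5) and Theorem 4.1. ▮

### 5.3 Running time

SETH states that for every $\gamma>0$ there is a clause width for which satisfiability of CNF formulas in $v$ variables cannot be decided in $O(2^{(1-\gamma)v})$ time [IP01]. Lemma 5.2 now yields our main result.

**Theorem 5.1** *Assume SETH, and fix $k\ge2$, $\varepsilon>0$, and $C$. No algorithm computes a minimum-entropy admissible region from the table of counts in time $O(N^Cn^{2(k-1)/3-\varepsilon})$. The same holds for rectilinear convex regions.*

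*This remains true if $N\le n^\varepsilon$, the buckets are exactly equi-depth, and an additive error of $n^{-2}$ in the entropy is allowed. For $k\ge3$, it also holds when the input is the list of tuples.*

**Proof:** We may assume $\varepsilon<1/10$. Given a CNF formula of bounded width in $v$ variables, take the least $m$ with $dS(S-4)\log_2\Delta\ge v$. Since $\log_2\Delta=4m^3$, we have $\Delta^{dS(S-4)}=2^{(1+o(1))v}$. Add dummy variables, and assign $d\log_2\Delta$ variables to each non-idle position.

The digits of a symbol form a *code* of $d\log_2\Delta$ bits, and the codes have density $B^{-O(1)}$ among all strings of that length. By greedy covering, we find $B^{O(1)}$ *masks* such that every string is the exclusive-or of a mask and a code. For each choice of one mask per non-idle position, let $\Phi(a)$ say that the masked codes of $a$ satisfy the formula. This predicate has depth $O(\log v)$, so it is simple. The formula is satisfiable exactly when one of these $B^{O(1)}$ predicates holds for some word.

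Run the supposed algorithm on each table given by Lemma 5.2. Since $h\ge1/\nu\ge8/n$, evaluating $F$ to $O(\log n)$ digits at the output region distinguishes the two cases, even with the allowed error. The total time is at most
$$\Delta^{O(S)}\cdot\Delta^{(3S^2/2)(2d/3-\varepsilon)}=\Delta^{dS^2-3\varepsilon S^2/2+O(S)}.$$
Choose $S$ so large that this exponent is at most $(d-\varepsilon)S(S-4)$, and that $N\le n^\varepsilon$. The choice does not depend on the clause width. The time is then $2^{(1-\varepsilon/d+o(1))v}$, contrary to SETH.

If $k\ge3$, listing the tuples takes time $\Delta^{3S^2/2+O(S)}$. This fits within the same bound because $3/2<d-\varepsilon$. ▮

### 5.4 Hull vertices and probes

**Theorem 5.2** *Fix $k\ge2$ and $\varepsilon>0$. There are arbitrarily large databases with equi-depth buckets and $N\le n^\varepsilon$ for which $conv(P)$ has at least $n^{2(k-1)/3-\varepsilon}$ vertices, for both families of regions. For $k=2$, the guided branch-and-bound search of [FMMT96] makes at least $n^{2/3-\varepsilon}$ probes on them.*

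**Proof:** Apply Lemma 5.2 with $\Phi$ identically false. Then $P$ lies in the convex set $\mathcal K=\{X:F(X)\le F(X^0)\}$. For each word $a$, consider the cap
$$\mathcal K_a=\{X^0+\hat w\in\mathcal K:\ \theta(a)(w-\mathbf p(\xi(a)))\ge-2h\}.$$
By Theorem 4.1(1), it contains a point of $P$.

Take a point of the cap with $w$ within distance $\nu$ of $\mathbf p(\xi(a))$. Then $\mathrm{ht}(w)\le0$ by (5). The lower bound on the Hessian of $g$ shows that the distance is in fact $O(\sqrt{\nu h})=O(\nu\delta^J)$. Since the cap is convex, all its points satisfy this bound.

Distinct symbols are at least $1/\Delta=B\delta$ apart. So the slopes $\xi(a)$ of distinct words are $\Omega(B\delta^J)$ apart, and the points $\mathbf p(\xi(a))$ are $\Omega(B\nu\delta^J)$ apart. Hence the caps are pairwise disjoint.

Any polytope between $conv(P)$ and $\mathcal K$ has a vertex in each cap, namely one that maximizes the linear function defining the cap. The number of caps is $\Delta^{dS(S-4)-o(1)}$, which exceeds $n^{2d/3-\varepsilon/2}$ for large $S$. This proves the first assertion.

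The guided search discards an unexplored part of the hull only if the two tangents bounding it meet at a point whose entropy is at least the best value found. Such a point lies in $\mathcal K$. When the search stops, these points and the probed vertices span a polygon between $conv(P)$ and $\mathcal K$, with $O(1)$ vertices per probe. The second assertion follows. ▮

## 6 Generalizations

### 6.1 The Gini index

Minimizing the Gini index means maximizing $F$ with $f(X)=\sum_iX_i^2/\sum_iX_i$. This function is convex and homogeneous, and it changes by $O(1)$ when a tuple is moved. At a positive vector $X$ it is analytic, and the kernel of its Hessian is spanned by $X$. Also, $\nabla F(X^0)=2(\mathbf e_k-\mathbf e_1)/(k+1)$. These are the properties used in Lemma 5.2, whose proof changes only in its constants. Theorems 5.1 and 5.2 therefore hold for the Gini index.

### 6.2 Parametric shortest paths

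Take $d=1$, $g(u)=u^2/2$, and $\Phi$ identically false in Theorem 4.1, and count caps as in Theorem 5.2. For every $\varepsilon>0$ and infinitely many $n$, this gives a planar acyclic graph with at most $n^\varepsilon$ edges whose parametric shortest path has at least $n^{2/3-\varepsilon}$ breakpoints. Its edge lengths are linear in the parameter, with integer coefficients of magnitude at most $n$. By Jarník's bound, the exponent $2/3$ cannot be raised.

## 7 Concluding Remarks

For two classes, the exponent of $n$ in the cost of region splitting is $2/3$ under SETH, when the counts are given and polynomial factors in $N$ are ignored. On our two-class instances, this cost is still smaller than that of counting the tuples. For three or more classes, the search costs more than the counting, again under SETH. The instances are very large and highly structured, so they do not conflict with the experiments of [FMMT96].

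We have not determined the exponent for $k\ge3$. Our bound $2(k-1)/3$ is below the exponent $k(k-1)/(k+1)$ of Andrews' bound on the number of vertices. The gap arises in Lemma 4.1, which rounds within a two-dimensional lattice. Closing it by this method would require a small planar network that reduces $k$-dimensional lattices with margins as good as those of Lemma 3.5.

## References

[A63] G. E. Andrews, A Lower Bound for the Volume of Strictly Convex Bodies with Many Boundary Lattice Points. *Transactions of the American Mathematical Society*, 106: 270–279, 1963.

[ACKT96] T. Asano, D. Chen, N. Katoh, and T. Tokuyama, Polynomial-Time Solutions to Image Segmentation. *Proc. 7th ACM-SIAM Symposium on Discrete Algorithms*, 104–113, 1996.

[BC92] M. Ben-Or and R. Cleve, Computing Algebraic Formulas Using a Constant Number of Registers. *SIAM Journal on Computing*, 21: 54–58, 1992.

[BCH86] P. Beame, S. Cook, and H. J. Hoover, Log Depth Circuits for Division and Related Problems. *SIAM Journal on Computing*, 15: 994–1003, 1986.

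[C83] P. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* Ph.D. thesis, University of Michigan, 1983.

[CM24] J. Cook and I. Mertz, Tree Evaluation Is in Space $O(\log n\cdot\log\log n)$. *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

[DT88] G. Di Battista and R. Tamassia, Algorithms for Plane Representations of Acyclic Digraphs. *Theoretical Computer Science*, 61: 175–198, 1988.

[FMMT96] T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama, Constructing Efficient Decision Trees by Using Optimized Numeric Association Rules. *Proc. 22nd VLDB Conference*, 146–155, 1996.

[GR19] K. Gajjar and J. Radhakrishnan, Parametric Shortest Paths in Planar Graphs. *Proc. 60th IEEE Symposium on Foundations of Computer Science*, 2019. arXiv:1811.05115.

[IP01] R. Impagliazzo and R. Paturi, On the Complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62: 367–375, 2001.

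[J26] V. Jarník, Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24: 500–518, 1926.

[MIM97] Y. Morimoto, H. Ishii, and S. Morishita, Efficient Construction of Regression Trees with Range and Region Splitting. *Proc. 23rd VLDB Conference*, 166–175, 1997.

[MS01] K. Mulmuley and P. Shah, A Lower Bound for the Shortest Path Problem. *Journal of Computer and System Sciences*, 63: 253–267, 2001.
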